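\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\g}{\mathbf g}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\conj}[1]{\overline{#1}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\RE}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Exact recovery by gradient descent and ePIE in Gaussian blind ptychography from a weak guess of the window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
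\maketitle

\begin{abstract}
In blind ptychography, an object and an unknown window are reconstructed together from the diffraction patterns of a scan. The existing theory of gradient descent and of the extended Ptychographic Iterative Engine (ePIE) does not say whether these methods find the object. We prove that they do in a random model. The object, which has $d$ pixels, and the window are independent complex Gaussian arrays, and the window covers at least a fixed fraction of the object. The scan is complete and periodic, and the data are noiseless. The initial window is Gaussian and only needs correlation $\rho\ge d^{-c_0}$ with the true one, for a small $c_0>0$.

With probability tending to one, simultaneous gradient descent on the unregularized amplitude loss, started from a random object, converges linearly to the true pair, up to scalar factors, after $O(\rho^{-2}\log d)$ iterations. This order is sharp. ePIE with uniformly sampled positions and constant, polynomially small step sizes also converges linearly to the true pair. From a random object we need an object step of at most $d^{-2}$ and a window step that is smaller by a factor $d$, or merely no larger if the window has full size. If the initial object is weakly correlated with the true one, both steps may be $d^{-\eta}$ for an arbitrarily small fixed $\eta>0$.

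\textbf{Keywords:} blind ptychography, extended Ptychographic Iterative Engine, gradient descent, random initialization, exact recovery.

\textbf{MSC Codes:} 78A46, 90C26, 60B20, 65K10.
\end{abstract}

\section{Introduction}

A ptychographic experiment moves an illumination, called the window or probe, across an object and records the far-field intensity at each position. The window is rarely known accurately, so it is usually estimated together with the object. The standard tools for this blind problem are first-order methods, above all the extended Ptychographic Iterative Engine (ePIE) \cite{MR}. They are commonly started from an approximate model of the window (see, e.g., \cite{MTFD}) and from an object that carries no information. The loss is nonconvex and nonsmooth, and it is not clear why such a start should lead to the right answer.

The theory of blind ptychography has mainly addressed two other questions. One is uniqueness up to the inherent ambiguities \cite{BEE,BCE,FC}. The other is convergence to critical points, which is known for several alternating schemes \cite{HLST,CEM,FM}. Our starting point is the work of Melnyk \cite{M} on simultaneous updates. It shows that gradient descent and stochastic gradient descent with small adaptive steps make the gradient of a regularized loss vanish. For ePIE with decaying steps, it shows that the loss values converge. It leaves open what ePIE does with constant steps, and whether larger gradient steps are possible without extra computations. None of these convergence results identifies a limit with the true object. Fannjiang and Zhang \cite{FZ} observed global geometric convergence numerically for a Douglas--Rachford scheme with a random window and a positively correlated guess of it, and they studied the linear stability of its fixed points. A different route, through blind deconvolution, is proposed in \cite{Ro}.

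Much more is known for independent random measurements. Randomly initialized gradient descent solves phase retrieval \cite{CCFM}, and randomly initialized alternating least squares solves rank-one matrix sensing \cite{LS}. Blind deconvolution and its phaseless variant can be solved when signals lie in known random subspaces \cite{LLSW,AAH}. These proofs draw their randomness from a known measurement operator. In blind ptychography, the only randomness lies in the $O(d)$ unknowns, and every measurement depends on a constant fraction of them in the model studied here.

We prove exact recovery for a Gaussian object and window under a complete scan. Gradient descent finds both from a random object and from a window whose correlation with the truth may tend to zero. It does so with large steps, and without line search, regularization or smoothing. We also determine the order of the number of iterations. The same recovery holds for ePIE with small constant steps. We are not aware of an earlier theorem showing that either method reaches the true solution of the blind problem from a distant starting point.

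The strategy of following the signal component along an approximate low-dimensional recursion comes from \cite{CCFM}. The leave-one-out argument used there is replaced by an expansion of the nonsmooth gradient that holds uniformly near a four-dimensional family of pairs. We obtain it from a Hermite decomposition. The part of degree at least three is controlled by a moment inequality going back to Taqqu \cite{T}, and the quadratic part by a matrix chaos inequality \cite{HP,BLNH}.

Section~\ref{sec:pre} describes the model and the algorithms. The results and their limits are given in Section~\ref{sec:res}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Fix $D\in\{1,2\}$ and $\omega\in(0,1]$. Objects are indexed by $G=\mathbb Z_n^D$, and $d=n^D$. Windows are indexed by $\Omega=\{0,\dots,m-1\}^D\subseteq G$, where $\omega n\le m\le n$.

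We write $\av$ for the average over a finite set. For functions on $G$, $\Omega$ or $\Lambda=G\times\Omega$, all inner products and norms are averaged:
\[
\ip{f,f'}=\av f\conj{f'},\qquad \norm f_p=(\av|f|^p)^{1/p},\qquad \norm f=\norm f_2,\qquad \norm f_\infty=\max|f|.
\]
The angle between two vectors is $\arccos(|\ip{f,f'}|/\norm f\norm{f'})$. On $\C^2$ and $\C^{2\times2}$ we use the Euclidean inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Matrix products such as $f^*Uf$ are not averaged, and $\norm U$ is the operator norm. We set $\sgn b=b/|b|$ and $\sgn0=0$.

\subsection{Measurement model, loss and gradients}

The exit wave at position $r\in G$ is $\psi_r(z,v)=(z_{l+r}v_l)_{l\in\Omega}$. Its unitary Fourier transform is
\[
B(z,v)(r,k)=|\Omega|^{-1/2}\sum_{l\in\Omega}z_{l+r}v_l\,e^{-2\pi i k\cdot l/m},\qquad (r,k)\in\Lambda .
\]
The data of an object $x$ and a window $w$ are $y=|B(x,w)|^2$. For $D=1$ and $m=n$ this is, up to normalization, the noiseless model of \cite{M} with all circular shifts. Parseval's identity gives
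\begin{equation}\label{iso}
\ip{B(z,v),B(z',v')}=\ip{z,z'}\ip{v,v'}.
\end{equation}
The pairs $(\gamma x,\gamma'w)$ with $|\gamma\gamma'|=1$ produce the same data, so we measure the error by
\[
\dist(z,v)=\min_{|\gamma|=1}\frac{\norm{z\otimes v-\gamma\,x\otimes w}}{\norm{x\otimes w}} .
\]

The amplitude loss is $\mathcal L(z,v)=\norm{\,|B(z,v)|-\sqrt y\,}^2$. Let $\Psi=\sqrt y\,\sgn B(z,v)$, and let $\psi'_r$ be the inverse Fourier transform of $\Psi(r,\cdot)$. Define $Y_z=Y_z(z,v)$ and $Y_v=Y_v(z,v)$ by
\[
\ip{Y_z,u}=\ip{\Psi,B(u,v)},\qquad \ip{Y_v,h}=\ip{\Psi,B(z,h)}\qquad\text{for all }u,h.
\]
Explicitly, $(Y_z)_j=\av_{l}\conj{v_l}\,\psi'_{j-l}(l)$ and $(Y_v)_l=\av_r\conj{z_{l+r}}\,\psi'_r(l)$. The generalized Wirtinger gradients of $\mathcal L$ are $\norm v^2z-Y_z$ and $\norm z^2v-Y_v$. Simultaneous gradient descent with steps $\mu/\norm{v^t}^2$ and $\nu/\norm{z^t}^2$ therefore reads
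\begin{equation}\label{gd}
z^{t+1}=(1-\mu)z^t+\mu\frac{Y_z(z^t,v^t)}{\norm{v^t}^2},\qquad
v^{t+1}=(1-\nu)v^t+\nu\frac{Y_v(z^t,v^t)}{\norm{z^t}^2}.
\end{equation}

Throughout, $x,x'\in\C^G$ and $w,w'\in\C^\Omega$ are independent, with independent standard complex Gaussian entries. The initial guesses are
\begin{equation}\label{init}
z^0=\sigma x+\sqrt{1-\sigma^2}\,x',\qquad v^0=\rho w+\sqrt{1-\rho^2}\,w',
\end{equation}
where $\sigma,\rho\in[0,1]$ may depend on $d$. For $\sigma=0$, the initial object is independent of the data.

\subsection{Extended Ptychographic Iterative Engine}

We use ePIE in the form stated in \cite{M}, with constant step sizes $\alpha,\beta>0$. Each iteration draws a position $r\in G$ uniformly and independently of everything else. It computes $\psi_r$ and $\psi'_r$ at the current pair $(z,v)$ and sets, for $l\in\Omega$,
\begin{equation}\label{epie}
z^+_{l+r}=z_{l+r}+\alpha\frac{\conj{v_l}}{\norm v_\infty^2}(\psi'_r-\psi_r)(l),\qquad
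v^+_l=v_l+\beta\frac{\conj{z_{l+r}}}{\norm z_\infty^2}(\psi'_r-\psi_r)(l).
\end{equation}
The other entries of $z$ do not change. Averaging \eqref{epie} over $r$ gives the step \eqref{gd} with
\begin{equation}\label{eff}
\mu=\alpha\frac{|\Omega|}{d}\frac{\norm v^2}{\norm v_\infty^2}\in[\alpha/d,\alpha],\qquad
\nu=\beta\frac{\norm z^2}{\norm z_\infty^2}\in[\beta/d,\beta].
\end{equation}
Both algorithms commute with the maps $(z,v)\mapsto(\gamma z,\gamma'v)$, $|\gamma\gamma'|=1$.

\section{Our contribution}\label{sec:res}

The first result concerns gradient descent from a random object.

\begin{theorem}[Exact recovery by gradient descent]\label{thm:gd}
Fix $\omega\in(0,1]$ and $\mu,\nu>0$ with $\mu+\nu\le1$. There are constants $c_0,c,C>0$, depending only on these numbers, such that the iterates \eqref{gd}, started from \eqref{init} with $\sigma=0$, have the following properties with probability tending to one as $d\to\infty$.
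\begin{enumerate}
\item If $\rho\ge d^{-c_0}$, then $(z^t,v^t)\to(\gamma x,\gamma'w)$ for some $\gamma,\gamma'$ with $|\gamma\gamma'|=1$, and
\[
\dist(z^t,v^t)\le e^{-c(t-T)}\qquad\text{for all }t\ge T=\lceil C\rho^{-2}\log d\rceil .
\]
\item If $\rho\in[0,1]$ is arbitrary, then for all $t\le c\min\{\rho^{-2},d^{2c_0}\}\log d$ the angle between $z^t$ and $z^0$ is at most $Cd^{-1/3}$, and $\dist(z^t,v^t)\ge1/2$.
\end{enumerate}
\end{theorem}

For $\rho\ge d^{-c_0}$, the number of iterations needed for any fixed accuracy below $1/2$ is thus of the exact order $\rho^{-2}\log d$. With no information about the window, the direction of the object stays almost unchanged for polynomially many iterations.

The second result concerns ePIE.

\begin{theorem}[Exact recovery by ePIE]\label{thm:epie}
Fix $\omega,\eta\in(0,1]$ and $K\ge3$. There are constants $c_0,c,C>0$, depending only on these numbers, such that the following holds. Let $\rho\ge d^{-c_0}$ and $\alpha,\beta\ge d^{-K}$, and assume one of the conditions
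\begin{enumerate}
\item[(a)] $\sigma=0$, $\alpha\le d^{-2}$ and $\beta\le\alpha/d$;
\item[(b)] $\sigma=0$, $m=n$ and $\beta\le\alpha\le d^{-2}$;
\item[(c)] $\sigma\ge d^{-c_0}$ and $\alpha,\beta\le d^{-\eta}$.
\end{enumerate}
Put $\mu_*=\min\{\alpha,\beta\}/d$. With probability tending to one as $d\to\infty$, the iterates \eqref{epie} started from \eqref{init} converge to $(\gamma x,\gamma'w)$ for some $\gamma,\gamma'$ with $|\gamma\gamma'|=1$, and
\[
\dist(z^t,v^t)\le e^{-c\mu_*(t-T)}\qquad\text{for all }t\ge T=\lceil C\mu_*^{-1}\rho^{-2}\log d\rceil .
\]
\end{theorem}

Both theorems rest on the same mechanism. The object stays close to the plane spanned by $x$ and $x'$, and the window stays close to the plane spanned by $w$ and $w'$. Let $\phi_z,\phi_v$ be the angles between the iterates and $x,w$. Up to errors, a gradient step divides $\tan\phi_z$ by $1+g_z$ and $\tan\phi_v$ by $1+g_v$, where $g_z$ is of order $\mu\cos^2\phi_v$ and $g_v$ is of order $\nu\cos^2\phi_z$. So a poor window still improves the object, and the improved object then corrects the window.

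The difficulty lies in the errors. The initial correlation of the object, about $d^{-1/2}$, is no larger than the fluctuation of the gradient. For $m<n$, the plane is also unstable, since different regions of the object begin to align with $x$ with different phases. We show that these competing modes grow strictly more slowly than the correct one.

\subsection{Size of the steps and limits of the results}

For a complete scan, $\mu=1$ and $\nu=1$ are the large steps that are allowed when only one variable moves. In \cite[Section 3.1]{M}, a simultaneous method is built by searching along the segment $\mu+\nu=1$ in every iteration. Theorem~\ref{thm:gd} shows that, in our model, every fixed interior point of this segment works, for instance $\mu=\nu=1/2$.

The steps in Theorem~\ref{thm:epie} are constant in time, but they have to be small in terms of $d$. We do not cover choices such as $\alpha=\beta=1$. The iteration bound is polynomial in $d$ but crude, because it uses the worst case in \eqref{eff}. This is also the reason for the factor $1/d$ in (a). The exponent $c_0$ is small and has not been optimized.

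\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:first}--\ref{sec:exp} establish the expansion of the gradients. Section~\ref{sec:dyn} uses it for a deterministic analysis of perturbed gradient descent. Section~\ref{sec:end} treats the sampling noise and the final linear convergence.

\subsection{Conventions and first estimates}\label{sec:first}

We assume that $d$ is large. The constants $c,C$ and those in $O(\cdot)$, $\lesssim$, $\asymp$ do not depend on $d$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\eta',K'>0$ we have $|X|\le d^{\eta'}Y$ outside an event of probability $O(d^{-K'})$. If $X$ and $Y$ depend on further variables, one exceptional event has to serve for all their values.

We use Gaussian hypercontractivity in two forms \cite[Chapter 5]{J}, \cite[Section 3.2]{PG}. First, let $U_\tau$ be the Ornstein--Uhlenbeck operator, which multiplies the Hermite component of degree $k$ by $\tau^k$. Then $\norm{U_\tau\varphi}_{L^J}\le\norm{U_{\tau\sqrt J}\varphi}_{L^2}$ for integers $J\ge1$ with $\tau\sqrt J\le1$. Second, a Gaussian polynomial of bounded degree with values in a normed space has $L^p$ norm at most $C_p$ times its $L^1$ norm.

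Put $(x_1,x_2)=(x,x')$ and $(w_1,w_2)=(w,w')$. The Gram--Schmidt process turns these pairs into orthonormal pairs $(e_1,e_2)$ and $(f_1,f_2)$, with spans $\X$ and $\W$. After dividing all objects by $\norm x$ and all windows by $\norm w$, we may assume that the true pair is $(e_1,f_1)$. Set
\[
A_{ij}=B(e_i,f_j),\qquad a=A_{11},\qquad\text{so that }\sqrt y=|a|.
\]
We view $A$ as a function from $\Lambda$ to $\C^{2\times2}$ and denote pairs $(i,j)$ by $I,I'$. For unit vectors $\zeta,\xi\in\C^2$ let $\hat z=\zeta_1e_1+\zeta_2e_2$ and $\hat v=\xi_1f_1+\xi_2f_2$. A \emph{tangent field} of size $\norm u+\norm h$ is a function
\[
\delta=B(u,\hat v)+B(\hat z,h).
\]
Its local coefficients are the matrices $\Xi_\delta(r)\in\C^{2\times2}$ given by
\[
\Xi_\delta(r)_{ij}=(\T u)_i(r)\,\xi_j+\zeta_i\ip{h,f_j},\qquad
(\T u)_i(r)=\av_{l\in\Omega}u_{l+r}\conj{e_i(l+r)} .
\]
Note that $\av_r(\T u)_i=\ip{u,e_i}$. Let $\T_0u=\T u-\av_r\T u$. Finally, $\ip{\cdot,\cdot}_r$ denotes the inner product in $k$ at a fixed position $r$.

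\begin{lemma}\label{l:basic}
The following estimates hold, uniformly over tangent fields $\delta$ of size at most one.
\begin{enumerate}
\item $\norm{e_i}_\infty,\norm{f_j}_\infty,\norm{A_I}_\infty\prec1$. For any deterministic family of $d^{O(1)}$ matrices with $\norm U\le1$, we have $e_{i'}^*Ue_i=\one_{i=i'}\tr U+O_\prec(\sqrt d)$, and likewise for $f_1,f_2$.
\item $\norm\delta_4\prec1$.
\item $\ip{A_I,A_{I'}}_r=\one_{I=I'}+O_\prec(d^{-1/2})$, $\ \av_r|\Xi_\delta|^2\prec1$ and $\av_r|\ip{\delta,A_I}_r-\Xi_\delta(r)_I|^2\prec d^{-1}$.
\item There is $q=q(\omega)<1$ such that $\av_r|\T_0u|^2\le q\norm u^2$ for all $u$, outside an event of superpolynomially small probability. If $m=n$, we may take $q=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. With $x_i,w_j$ in place of $e_i,f_j$, these are statements about Gaussian polynomials of variance $O(1)$ or $O(d)$. They follow from hypercontractivity and a union bound. In particular, the Gram--Schmidt matrices are $\mathrm{Id}+O_\prec(d^{-1/2})$, which transfers the bounds to $e_i,f_j$.

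2. For an integer lag $k\in(-m,m)^D$, put $Z_k(l)=z_{l+k}\conj{z_l}$. Put $V_k(l)=v_{l+k}\conj{v_l}$ if the integer vectors $l$ and $l+k$ lie in $\Omega$, and $V_k(l)=0$ otherwise. A cyclic autocorrelation is a sum of at most $2^D$ aperiodic ones, so Parseval's identity gives
\[
\norm{B(z,v)}_4^4\lesssim d^{-2}\sum_k\av_r\Big|\sum_lZ_k(l+r)V_k(l)\Big|^2 .
\]
Let $z,v$ be unit vectors with $v=f_j$ or $z=e_i$. The term $k=0$ contributes $O_\prec(1)$ by the bounds on $\norm{\cdot}_\infty$. For $k\neq0$, the inner sum is a convolution on $G$. If $v=f_j$, all Fourier sums of $V_k$ are $O_\prec(\sqrt d)$ by part 1, and $\sum_k\norm{Z_k}^2\lesssim d$. If $z=e_i$, the same holds with $Z_k$ and $V_k$ exchanged. In both cases the total is $O_\prec(1)$.

3. For $x_i,w_j$, the first quantity is an average of $|\Omega|$ independent terms, and we argue as in part 1. The second bound follows from $\norm{e_i}_\infty\prec1$. For the third, the function $\ip{B(u,f_{j'}),A_{ij}}_r-\one_{j=j'}(\T u)_i(r)$ is a convolution of $u\conj{e_i}$ with $|\Omega|^{-1}(f_{j'}\conj{f_j}-\one_{j=j'})\one_\Omega$. The Fourier sums of this kernel are $O_\prec(d^{-1/2})$ by part 1. Similarly, $\ip{B(e_{i'},h),A_{ij}}_r-\one_{i=i'}\ip{h,f_j}$ is a convolution of $h\conj{f_j}$ with $|\Omega|^{-1}(e_{i'}\conj{e_i}-\one_{i=i'})$.

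4. By part 1, the matrix of $\T\T^*$ has the entries
\[
|\Omega|^{-2}\sum_{l\in(\Omega+r)\cap(\Omega+r')}\conj{e_i(l)}e_{i'}(l)
=\one_{i=i'}\frac{|(\Omega+r)\cap(\Omega+r')|}{|\Omega|^2}+O_\prec(d^{-3/2}).
\]
The error has operator norm $O_\prec(d^{-1/2})$. The main term is a convolution operator. On a nonconstant character its eigenvalue is at most $\sin^2(\pi mk/n)/(m\sin(\pi k/n))^2$ for some $1\le k\le n/2$. This is at most $1/4$ if $k\ge1/\omega$, and at most $\sup_{t\ge\pi\omega}(\sin t/t)^2+o(1)$ otherwise. If $m=n$, then $\T_0=0$.
\end{proof}

\subsection{Gaussian approximation}

We now compare averages over $\Lambda$ with expectations over a standard complex Gaussian matrix $\g\in\C^{2\times2}$. The first tool is a form of Taqqu's inequality \cite{T}, for which we include a short proof.

\begin{lemma}\label{l:taqqu}
Let $g_1,\dots,g_J$ be standard Gaussian vectors that are jointly Gaussian with covariance $\mathrm{Id}+\Sigma$, where $\norm\Sigma\le\tau$ and $0<\tau\le1/J$. If $\varphi_i\in L^2$ is orthogonal to all polynomials of degree less than $k_i$ and has polynomial growth, then
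\[
\Big|\E\prod_i\varphi_i(g_i)\Big|\le\prod_i(J\tau)^{k_i/2}\norm{\varphi_i}_{L^2}.
\]
\end{lemma}

\begin{proof}
Write $g_i=\sqrt\tau\,g_i'+\sqrt{1-\tau}\,g''_i$, where $(g'_i)$ has covariance $\mathrm{Id}+\Sigma/\tau$ and the $g''_i$ are independent standard vectors. Each $g'_i$ is standard. The expectation equals $\E\prod_i(U_{\sqrt\tau}\varphi_i)(g'_i)$. Now apply H\"older's inequality and hypercontractivity.
\end{proof}

Consider a family of functions $\varphi:\C^{2\times2}\to\C$, indexed by a parameter in a bounded subset of a fixed Euclidean space. We call it \emph{admissible} if
\[
\norm{\varphi(\g)}_{L^2}\lesssim\log d,\qquad |\varphi(g)|\lesssim d^{2/5}(1+|g|)^C,
\]
and if, on $\{|g|\le R\}$, it is Lipschitz in $g$ and the parameter with constant $d^C(1+R)^C$. We say that $\varphi$ has \emph{charge} $k$ if $\varphi(e^{it}g)=e^{ikt}\varphi(g)$. Let $\varphi^\flat$ be the $L^2$ projection of $\varphi$ onto the polynomials of degree at most two in $g,\conj g$, and let $\varphi^\sharp=\varphi-\varphi^\flat$. Both parts are again admissible and have the charge of $\varphi$.

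\begin{lemma}\label{l:high}
The following holds uniformly over an admissible family and over tangent fields $\delta,\delta'$ of size at most one.
\begin{enumerate}
\item If $\varphi$ has charge $0$, then $\av\varphi(A)=\E\varphi(\g)+O_\prec(d^{-3/4})$.
\item If $\varphi$ has charge $1$ and $|\varphi(g)|\lesssim|g|$, then
\[
\ip{\varphi^\sharp(A),\delta}\prec d^{-1/2},\qquad \ip{\varphi^\sharp(A),B(u,h)}\prec d^{-1/4}\norm u\norm h .
\]
The first bound improves to $d^{-3/4}$ if $\delta=A_I$, or if $\delta=B(e_i,h)$ with a unit vector $h$ supported on one pixel.
\item $\av\varphi^\sharp(A)\delta\conj{\delta'}\prec d^{-1/20}$ and $\av\varphi^\sharp(A)\delta\delta'\prec d^{-1/20}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\delta=A_I$ follows from part 1 applied to $\varphi^\sharp\conj{g_I}$. We prove the other bounds first for $\varphi=\varphi^\sharp$ and for $\tilde A_{ij}=B(x_i,f_j)$ in place of $A$. By linearity, tangent fields may be replaced by fields $B(u,f_j)$ and $B(x_i,h)$. Let $\Theta=1$ in part 2 and $\Theta=d^{2/5}$ otherwise.

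\emph{Step 1: mixed moments.} Fix an integer $p$ and then a small $\eta'>0$. Condition on windows for which the bounds on $f_1,f_2$ in Lemma~\ref{l:basic}(1) hold with a factor $d^{\eta'}$. In Steps 1 and 2, the sign $\lesssim$ also hides factors $d^{O(\eta')}$.

For $\lambda=(r,k)$ we have $\tilde A_{ij}(\lambda)=n_{\lambda,j}^*x_i$, where $n_{\lambda,1},n_{\lambda,2}$ are orthonormal in the Euclidean sense and have entries $\lesssim d^{-1/2}$. Hence $\tilde A(\lambda)$ has the law of $\g$. For $\lambda\ne\lambda'$, the number $|\Omega|\,n_{\lambda,j}^*n_{\lambda',j'}$ is a form $f_{j'}^*Uf_j$, where $U$ is a product of a partial shift and modulations. If $r\neq r'$, the diagonal of $U$ vanishes. If $r=r'$, it is a nontrivial character of $\mathbb Z_m^D$. In both cases $\tr U=0$, so $|n_{\lambda,j}^*n_{\lambda',j'}|\lesssim d^{-1/2}$.

Fix $\lambda_1,\dots,\lambda_{2p}$. Suppose that they take $J$ distinct values, of which $J_1$ occur exactly once, and put $R=2p-J$. Then
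\begin{equation}\label{count}
J\le J_1+R,\qquad 2p\le J_1+2R .
\end{equation}
Write $x_i=x_i^\perp+\sum\tilde A_{ij}(\lambda)\tilde n_{\lambda,j}$, where the sum runs over $j$ and these $J$ values, and $(\tilde n_{\lambda,j})$ is the dual basis of $(n_{\lambda,j})$ in their span. The dual vectors have Euclidean norm at most $2$ and entries $\lesssim d^{-1/2}$. The vectors $x_i^\perp$ are independent of the matrices $\tilde A(\lambda_1),\dots,\tilde A(\lambda_{2p})$.

A \emph{weight of order $\vartheta$} is a polynomial of bounded degree in the entries of these matrices and their conjugates, such that the coefficient of each monomial of degree $k$ is a function of $x_1^\perp,x_2^\perp$ with $L^1$, $L^2$, \dots\ norms $\lesssim\vartheta d^{-k/4}$. Orders multiply when weights are multiplied. Every weight $W$ of order $\vartheta$ satisfies
\begin{equation}\label{mixed}
\Big|\E\,W\prod_{i=1}^{2p}\varphi(\tilde A(\lambda_i))\Big|\lesssim\vartheta\,d^{-3J_1/4}\,\Theta^R,
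\end{equation}
also if some factors are conjugated. To see this, take a monomial of degree $k$, group the factors by the value of $\lambda$, and apply Lemma~\ref{l:taqqu} with $\tau\lesssim d^{-1/2}$. The numbers $k_i$ of that lemma add up to at least $3J_1-k$. A value of multiplicity $k'$ contributes an $L^2$ norm $\lesssim\Theta^{k'-1}$, as one sees by cutting at $|g|=\log d$. The loss $d^{k/4}$ is cancelled by the coefficient.

\emph{Step 2: traces.} Each quantity to be estimated is bounded by the norm of a matrix $S=\av_\lambda\varphi(\tilde A(\lambda))M_\lambda$. Here $M_\lambda$ represents, in orthonormal bases, the relevant scalar or form in the test vectors. Suppose that $\tr(M_{\lambda_1}M_{\lambda_2}^*\cdots M_{\lambda_{2p}}^*)$ is a weight of order $\vartheta$. Since $|\Lambda|\asymp d^2$, \eqref{mixed} gives
\begin{equation}\label{trace}
\E\norm S^{2p}\le\E\tr(SS^*)^p\lesssim\max_{J,J_1}\ \vartheta\,d^{-3J_1/4}(\Theta d^{-2})^R .
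\end{equation}

Let the vector $t_\lambda$ represent $u\mapsto B(u,f_j)(\lambda)$ or $h\mapsto B(x_i,h)(\lambda)$. Then $t_\lambda^*t_{\lambda'}$ is a weight of order $d$ if $\lambda=\lambda'$, and of order $\sqrt d$ otherwise. In the first case it is a constant, which was estimated in Step 1. In the second case it equals $x_i^*Ux_i$ with $\norm U\le1$, and $\tr U=0$ for $\lambda\ne\lambda'$ by the same reasoning as before. After inserting the decomposition of $x_i$, the nonconstant coefficients have bounded moments. The constant one is a Gaussian quadratic form with mean $\tr U+O(1)$ and variance $O(d)$.

There are four cases, in each of which we use \eqref{count}.
\begin{itemize}
\item In part 1, $M_\lambda=1$. For $h$ supported on a pixel $l$, $M_\lambda$ is a unimodular multiple of $\conj{x_i(l+r)}$. Both are weights of order $1$, and \eqref{trace} is $\lesssim d^{-3p/2}$.
\item The form $(u,h)\mapsto B(u,h)(\lambda)$ is deterministic and has norm at most $\sqrt d$. So $\vartheta=d^{p+1}$, and \eqref{trace} is $\lesssim d^{1-p/2}$.
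\item For one tangent field, $M_\lambda=\conj{t_\lambda}$. The trace is a product of $p$ inner products, of which at least $J_1/2$ involve distinct indices. So $\vartheta=d^{p-J_1/4}$. As $\Theta=1$, \eqref{trace} is $\lesssim d^{p-J_1-2R}\le d^{-p}$.
\item In part 3, $M_\lambda$ has rank one. The trace is a cyclic product of $2p$ inner products, of which at least $J-1$ involve distinct indices. So $\vartheta=d^{2p-(J-1)/2}$, and the exponent of $d$ in \eqref{trace} is
\[
\tfrac12+\tfrac J2+R-\tfrac34J_1-\tfrac85R\le\tfrac12-\tfrac{J_1}4-\tfrac R{10}\le\tfrac12-\tfrac p{10}.
\]
\end{itemize}
Since $p$ is arbitrary, Markov's inequality gives the stated exponents. A net of polynomial size makes the bounds uniform over the family, because $\norm{\tilde A_I}_\infty\prec1$.

\emph{Step 3: from $\tilde A$ to $A$.} We have $A=Q\tilde A$ with $Q=\mathrm{Id}+O_\prec(d^{-1/2})$. The functions $\psi=\varphi^\sharp(Q\,\cdot)$ form an admissible family when $Q$, with $\norm{Q-\mathrm{Id}}\le d^{-1/3}$, is treated as an extra parameter. Hence Step 2 applies to $\psi^\sharp(\tilde A)$, and it remains to treat $\psi^\flat(\tilde A)$.

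The density of $Q^{\pm1}\g$ with respect to the law of $\g$ is the sum of $1$, a quadratic polynomial with coefficients $O(\norm{Q-\mathrm{Id}})$, and a function with $L^2$ norm $O(\norm{Q-\mathrm{Id}}^2)$. Since $\varphi^\sharp$ is orthogonal to quadratic polynomials, a change of variables shows that $\psi^\flat$ has coefficients $O_\prec(d^{-1/2})$. Thus $\norm{\psi^\flat(\tilde A)}_\infty\prec d^{-1/2}$, which is enough except for the two bounds of order $d^{-3/4}$.

In the single-pixel bound, $\psi^\flat$ is linear. So \eqref{iso} yields a further factor $|\ip{f_j,h}|\prec d^{-1/2}$. In part 1, $\psi^\flat$ is a combination of $1$ and the monomials $g_I\conj{g_{I'}}$. Therefore \eqref{iso} gives, with expectations over $\g$ only,
\[
\av\psi^\flat(\tilde A)=\E\psi^\flat(Q^{-1}\g)=\E\varphi^\sharp(\g)-\E\psi^\sharp(Q^{-1}\g)=O_\prec(d^{-1}).
\]
The last step uses the expansion of the density again. Finally, $\av\varphi^\flat(A)=\E\varphi(\g)$ by \eqref{iso}.
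\end{proof}

Next we add the quadratic part. Write $\Xi\cdot\g=\sum_I\Xi_I\g_I$.

\begin{lemma}\label{l:equiv}
Uniformly over an admissible family and over tangent fields $\delta,\delta'$ of size at most one, the following identities hold up to $O_\prec(d^{-1/20})$:
\begin{align*}
\av\varphi(A)\delta\conj{\delta'}&=\E\varphi(\g)\,\ip{\delta,\delta'}+\av_r\E\big[(\varphi(\g)-\E\varphi(\g))(\Xi_\delta\cdot\g)\conj{(\Xi_{\delta'}\cdot\g)}\big]&&\text{for charge }0,\\
\av\varphi(A)\delta\delta'&=\av_r\E\big[\varphi(\g)(\Xi_\delta\cdot\g)(\Xi_{\delta'}\cdot\g)\big]&&\text{for charge }-2 .
\end{align*}
\end{lemma}

\begin{proof}
We claim that for every ordering $b_1,\dots,b_4$ of $A_I,A_{I'},\delta,\delta'$,
\begin{equation}\label{wick}
\av b_1b_2\conj{b_3b_4}=\av_r\big[\ip{b_1,b_3}_r\ip{b_2,b_4}_r+\ip{b_1,b_4}_r\ip{b_2,b_3}_r\big]+O_\prec(d^{-1/2}).
\end{equation}
This implies the lemma. Indeed, by Lemma~\ref{l:high}(3) we may replace $\varphi$ by $\varphi^\flat$, which does not change the right-hand sides. For constants the first identity is exact. What remains is a combination, with coefficients $O(\log d)$, of the functions $g_I\conj{g_{I'}}-\one_{I=I'}$, or of the functions $\conj{g_Ig_{I'}}$. By \eqref{wick} and Lemma~\ref{l:basic}(3), the corresponding left-hand sides are, up to $O_\prec(d^{-1/2})$,
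\[
\av_r\Xi_{\delta,I'}\conj{\Xi_{\delta',I}}\qquad\text{and}\qquad\av_r(\Xi_{\delta,I}\Xi_{\delta',I'}+\Xi_{\delta,I'}\Xi_{\delta',I}).
\]
By Wick's formula, these are the right-hand sides.

To prove \eqref{wick}, we may assume by multilinearity that $b_i=B(z_i,v_i)$, where two of the eight vectors are unit test vectors and six belong to $\{x_1,x_2,w_1,w_2\}$. The left-hand side equals
\[
\frac1{d|\Omega|^2}\sum_{r\in G}\ \sum_{l_1+l_2\equiv l_3+l_4\ (\mathrm{mod}\ m)}\ \prod_{i=1,2}z_i(l_i+r)v_i(l_i)\prod_{i=3,4}\conj{z_i(l_i+r)v_i(l_i)} .
\]
The solutions with $\{l_1,l_2\}=\{l_3,l_4\}$ give the main term, up to a diagonal of size $O_\prec(d^{-1})$ that is counted twice. All other solutions satisfy $\{l_1,l_2\}\cap\{l_3,l_4\}=\emptyset$. They define a form in the two test vectors whose matrix $Z$, without the prefactor, is a Gaussian polynomial of degree six. The test vectors have Euclidean norm at most $\sqrt d$, so it suffices to show $\norm Z\prec d^{3/2}$.

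Write $(x_1,x_2,w_1,w_2)$ as $6^{-1/2}$ times a sum of six independent copies. Let $Z'$ be the matrix obtained by using a different copy in each of the six factors. No variable occurs both with and without conjugation in a monomial of $Z$. By circular symmetry, the conditional expectation of $Z'$ given the sum is therefore $6^{-3}Z$, and so $\E\norm Z\lesssim\E\norm{Z'}$.

The iterated noncommutative Khintchine inequality \cite[Theorem 2.4]{BLNH}, applied to real and imaginary parts, bounds $\E\norm{Z'}$ by $C(\log d)^3$ times the largest norm of a flattening. A flattening is obtained by splitting the eight indices $l_i$, $l_i+r$ into row and column indices, with those of the two test vectors on opposite sides. Its entries are $1$ at the solutions under consideration and $0$ elsewhere.

Regard the eight indices as linear forms on the four-dimensional space $\{(l_1,\dots,l_4,r)\in\mathbb R^5:l_1+l_2=l_3+l_4\}$. Let $k,k'$ be the ranks of the row forms and the column forms. Each congruence modulo $m$ or $n$ splits into boundedly many integer equations. Hence a row contains $O(d^{4-k})$ ones and a column contains $O(d^{4-k'})$. By Schur's test, the norm is $O(d^{4-(k+k')/2})$.

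We have $k+k'\ge4$. In case of equality the two spans form a direct sum, so every minimal linearly dependent set of forms lies on one side. But $\{l_i,l_j,l_i+r,l_j+r\}$ is minimally dependent for all $i\ne j$, which would put all eight forms on the same side. Thus $k+k'\ge5$ and $\E\norm Z\lesssim d^{3/2}(\log d)^3$. Hypercontractivity completes the proof.
\end{proof}

\subsection{Expansion of the gradients}\label{sec:exp}

We first compute in the Gaussian model. The classical formula for the mean product of two correlated complex Gaussian moduli states that
\begin{equation}\label{pop}
\E|\g_{11}||\Xi\cdot\g|=|\Xi|\,\Phi\big(|\Xi_{11}|^2/|\Xi|^2\big),\qquad
\Phi(S)=\frac\pi4\sum_{k\ge0}\binom{1/2}k^2S^k .
\end{equation}
It follows from the Laguerre expansion $\sqrt t=\Gamma(3/2)\sum_k(-1)^k\binom{1/2}kL_k(t)$ and the identity $\E L_j(|\g_{11}|^2)L_k(|\Xi\cdot\g|^2)=\one_{j=k}|\Xi_{11}|^{2k}$ for $|\Xi|=1$. On $[0,1]$, the function $\Phi$ increases from $\pi/4$ to $1$, and $\Phi'$ increases from $\pi/16$ to $1/4$. The function $\Phi-2S\Phi'$ decreases from $\pi/4$ to $1/2$. The coefficients of $\Phi$ are $O(k^{-3})$, so $\Phi''(S)\lesssim(1-S)^{-1/2}$. With $S=|\zeta_1\xi_1|^2$, put
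\[
\kappa_0=\Phi(S)-2S\Phi'(S),\qquad\kappa_z=2\Phi'(S)|\xi_1|^2,\qquad\kappa_v=2\Phi'(S)|\zeta_1|^2 .
\]
Then $\kappa_z,\kappa_v\le1/2\le\kappa_0\le1$.

The derivative of $\sgn$ at $b$ is $\mathrm D_b\delta=(\delta-(\sgn b)^2\conj\delta)/(2|b|)$. Let $\mathbf b=(\zeta\xi^T)\cdot\g$. Differentiating \eqref{pop} at $\zeta\xi^T$ gives
\begin{equation}\label{popgrad}
\E\big[|\g_{11}|\sgn(\mathbf b)\conj{\g_{ij}}\big]=\kappa_0\zeta_i\xi_j+2\Phi'(S)\zeta_1\xi_1\one_{i=j=1}.
\end{equation}
Since $1/|\mathbf b|$ is bounded in $L^{3/2}$, we may differentiate once more. The Hessian is the positive semidefinite real-linear operator $H$ with
\[
\RE(H\Xi,\Xi')=\E\RE\big[|\g_{11}|\,\mathrm D_{\mathbf b}(\Xi\cdot\g)\,\conj{\Xi'\cdot\g}\big],
\]
and it is continuous in $\zeta,\xi$. Evaluating it in a direction for which $\Xi\cdot\g$ is independent of $(\g_{11},\mathbf b)$ shows that $\kappa_0=\E[|\g_{11}|/(2|\mathbf b|)]$.

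\begin{lemma}\label{l:hess}
For all $p\in\C^2$ we have $\RE(H(p\xi^T),p\xi^T)\le\big[\kappa_0+\kappa_z(1+C|\zeta_1\zeta_2|)\big]|p|^2$.
\end{lemma}

\begin{proof}
By continuity we may assume $\zeta_2\ne0$. We have to differentiate $F(|\zeta_1|^2,|\zeta|^2)$ twice in the direction $p$, where $F(t_1,t_2)=\sqrt{t_2}\,\Phi(|\xi_1|^2t_1/t_2)$. The first derivatives of $F$ contribute $\kappa_z|p_1|^2+\kappa_0|p|^2$. Let $\dot t$ and $\dot S$ be the derivatives of $|\zeta|^2$ and $|\xi_1\zeta_1|^2/|\zeta|^2$ in this direction. The second derivatives of $F$ contribute
\[
-\tfrac14\Phi\,\dot t^2-\Phi'\,\dot t\dot S+\Phi''\dot S^2\le(\Phi''+\Phi'^2/\Phi)\dot S^2 .
\]
Now use $|\dot S|\le2|\xi_1|^2|\zeta_1\zeta_2||p|$, $\ \Phi''(S)\lesssim1/|\zeta_2|$ and $\kappa_z\asymp|\xi_1|^2$.
\end{proof}

The next lemma is the central estimate of the paper. We write $P_\X,P_\W$ for the orthogonal projections and $P_\X^\perp,P_\W^\perp$ for their complements.

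\begin{lemma}[Expansion of the gradients]\label{l:exp}
\leavevmode
\begin{enumerate}
\item Let $u\perp\X$ and $h\perp\W$ with $\eps=\norm u+\norm h\le1$. Let $\norm{z-\hat z-u}+\norm{v-\hat v-h}\le\Delta\le1$, and put
\[
\mathcal E=d^{-3/5}+d^{-1/20}\eps+\eps^{4/3}+\Delta^{3/4}.
\]
Then, uniformly in all these variables and in $\zeta,\xi$,
\begin{align*}
P_\X Y_z&=\kappa_0\hat z+\kappa_z\zeta_1e_1+O_\prec(\mathcal E),&P_\X^\perp Y_z&=Lu+O_\prec(\mathcal E+d^{-1/2}),\\
P_\W Y_v&=\kappa_0\hat v+\kappa_v\xi_1f_1+O_\prec(\mathcal E),&P_\W^\perp Y_v&=\kappa_0h+O_\prec(\mathcal E+d^{-1/2}).
\end{align*}
Here $L$ is a symmetric real-linear operator on $\X^\perp$ with $0\le L\le\kappa_0+q\kappa_z(1+C|\zeta_1\zeta_2|)$. Moreover, $\norm{P_\W^\perp Y_v-\kappa_0h}_\infty\prec\sqrt d\,\mathcal E$.
\item Let $z=e_1+u$ and $v=f_1+h$ with $u\perp e_1$, $h\perp f_1$ and $\eps=\norm u+\norm h\le1$. Then, up to errors $O_\prec(d^{-1/20}\eps+\eps^{4/3})$,
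\[
Y_z=e_1+Lu,\qquad Y_v=f_1+h/2,
\]
where $L$ is a symmetric real-linear operator on $e_1^\perp$ with $0\le L\le(1+q)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with part 1. Write $B(z,v)=b+\delta+e$, where $b=B(\hat z,\hat v)$, $\delta=B(u,\hat v)+B(\hat z,h)$ and, by \eqref{iso}, $\norm e\lesssim\eps^2+\Delta$. Let $s=d^{-2/5}$, $|b|_s=\max\{|b|,s\}$ and $\chi=\min\{1,(2|b|/s-1)_+\}$. Decompose
\[
\Psi=\Psi_0+\Psi_1+\Psi_2,\qquad\Psi_0=\chi|a|\sgn b,\qquad\Psi_1=\chi|a|\,\mathrm D_b\delta .
\]
Let $\delta'$ be any tangent field of size at most one. We use $\norm a_\infty\prec1$, $\norm\delta_4\prec\eps$ and $\norm{\delta'}_4\prec1$ freely.

\emph{Step 1: the remainder.} Lemma~\ref{l:high}(1), applied to the admissible family $(2-|b|/t)_+/t$, gives
\begin{equation}\label{small}
\av\one_{|b|\le t}\prec t^2\quad\text{for all }t\ge s,\qquad\text{and hence}\qquad\av|b|_s^{-2}\prec1 .
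\end{equation}
By distinguishing whether $|\delta|\le|b|/2$, we obtain the pointwise bound
\begin{equation}\label{point}
|\sgn(b+\delta+e)-\sgn b-\mathrm D_b\delta|\lesssim\min\Big\{\frac{|\delta|}{|b|},\frac{|\delta|^2}{|b|^2}\Big\}+\min\Big\{1,\frac{|e|}{|b|}\Big\}.
\end{equation}
With $t=\max\{s,\eps^{1/3}\}$, it follows that
\[
|\Psi_2|\lesssim|a|\Big[\one_{|b|\le s}+\frac{|\delta|\one_{|b|\le t}}{|b|_s}+\frac{|\delta|^2}{t^2}+\Big(\frac{|e|}{|b|_s}\Big)^{3/4}\Big].
\]
We multiply by $|\delta'|$ and average. By H\"older's inequality and \eqref{small}, the first term contributes $O_\prec(s^{3/2})$ and the third $O_\prec(\eps^2/t^2)$. The fourth contributes $O_\prec(\norm e^{3/4})$, using the exponents $8/3,8/3,4$.

For the second term, let $\varphi=(2-|b|/t)_+/|b|_s$. This family is admissible, and $\E\varphi(\g)(1+|\g|^2)\lesssim t$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:equiv}, $\av\varphi|\delta||\delta'|\prec(t+d^{-1/20})\eps$. Altogether, $\ip{\Psi_2,\delta'}\prec\mathcal E$.

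We also have $|\Psi-\Psi_0|\lesssim|a|(\one_{|b|\le t'}+|\delta+e|/t')$ for every $t'\ge s$. Hence \eqref{small} gives
\begin{equation}\label{crude}
\norm{\Psi-\Psi_0}\prec s+(\eps+\Delta)^{1/2}.
\end{equation}

\emph{Step 2: the term of order zero.} We have $\Psi_0=\varphi(A)$ for a function as in Lemma~\ref{l:high}(2). Its part $\varphi^\flat$ is linear, with coefficients given by \eqref{popgrad} up to $O(s^2)$. For a unit vector $u'$,
\[
\ip{Y_z,u'}=\ip{\Psi,B(u',\hat v)}+\ip{\Psi,B(u',h)}+O(\Delta).
\]
Since $h\perp\W$, the field $\varphi^\flat(A)$ is orthogonal to $B(u',h)$. By Lemma~\ref{l:high}(2) and \eqref{crude}, the second term is $O_\prec(\eps(d^{-1/4}+(\eps+\Delta)^{1/2}))=O_\prec(\mathcal E)$. With $\delta'=B(u',\hat v)$, Step 1 and \eqref{iso} now give
\begin{equation}\label{zero}
\ip{Y_z,u'}=\ip{\kappa_0\hat z+\kappa_z\zeta_1e_1,u'}+\ip{\varphi^\sharp(A),\delta'}+\ip{\Psi_1,\delta'}+O_\prec(\mathcal E).
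\end{equation}
The term with $\varphi^\sharp$ is $O_\prec(d^{-1/2})$ in general and $O_\prec(d^{-3/4})$ for $u'\in\X$. The same argument applies to $\ip{Y_v,h'}$, with $\delta'=B(\hat z,h')$.

\emph{Step 3: the linear term.} Apply Lemma~\ref{l:equiv} to the admissible families $\chi|a|/(2|b|)$ and $\chi|a|\,\conj{\sgn b}^{\,2}/(2|b|)$. Removing $\chi$ changes the Gaussian expectations by $O(s)$. Thus
\begin{equation}\label{lin}
\RE\ip{\Psi_1,\delta'}=\kappa_0\RE\ip{\delta,\delta'}+\av_r\RE\big((H-\kappa_0)\Xi_\delta,\Xi_{\delta'}\big)+O_\prec(d^{-1/20}\eps).
\end{equation}
Because $u\perp\X$ and $h\perp\W$, we have $\Xi_\delta=(\T_0u)\xi^T$, which has mean zero in $r$.

If $\delta'=B(\hat z,h')$, then $\Xi_{\delta'}$ is constant in $r$, and the main term of \eqref{lin} is $\kappa_0\RE\ip{h,h'}$. If $\delta'=B(u',\hat v)$, the main term is
\[
\kappa_0\RE\ip{u,u'}+\av_r\RE\big((H-\kappa_0)((\T_0u)\xi^T),(\T_0u')\xi^T\big).
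\]
For $u'\in\X$ this is $O_\prec(d^{-1/2}\eps)$, since $\T_0e_i\prec d^{-1/2}$ by Lemma~\ref{l:basic}(1). For $u'\perp\X$ it defines $\RE\ip{Lu,u'}$. The bounds on $L$ follow from $H\ge0$, Lemma~\ref{l:hess} and Lemma~\ref{l:basic}(4). This proves the four expansions.

For the bound in $\norm\cdot_\infty$, test with $h'=P_\W^\perp(|\Omega|^{1/2}\one_{\{l\}})$. This is a single-pixel unit vector minus an element of $\W$. By Lemma~\ref{l:high}(2), the term with $\varphi^\sharp$ is then $O_\prec(d^{-3/4})$, so the total error is $O_\prec(\mathcal E)$.

\emph{Step 4: part 2.} Now $\zeta=\xi=(1,0)^T$, $b=a$ and $e=B(u,h)$. We keep $\Psi_1$ and take $\Psi_0=a$, so that $\ip{\Psi_0,B(u',v)}=\ip{e_1,u'}$ exactly. Since $|\Psi-a|\le2|\delta+e|$, we have $\ip{\Psi-a,B(u',h)}=O(\eps^2)$. Together with \eqref{point}, the same inequality gives $|\Psi_2|\lesssim|\delta|\one_{|a|\le t}+|\delta|^2/t+|e|$, with $t$ as in Step 1. By \eqref{small}, $\ip{\Psi_2,\delta'}\prec t\eps+\eps^2/t$.

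Formula \eqref{lin} still holds. Here $\kappa_0=1/2$, and $H-1/2$ acts only on the entry $(1,1)$, with eigenvalues $\pm1/2$. That entry of $\Xi_\delta$ is $(\T_0u)_1$. We conclude as in Step 3.
\end{proof}

\subsection{Convergence of perturbed gradient descent to a neighborhood}\label{sec:dyn}

Choose $\theta\in(0,1)$ with $2^\theta>1+q$. Let $\eta=1$ in the setting of Theorem~\ref{thm:gd}, and put
\[
c_0=\tfrac1{20}\min\big\{\tfrac1{10},\tfrac{1-\theta}4,\tfrac\eta5\big\},\qquad\rho_0=d^{-c_0},\qquad\eps_0=\rho_0^{20}.
\]
If $m=n$, we keep this $c_0$ but use $q=\theta=0$ below. In both cases, concavity gives
\begin{equation}\label{theta}
1+qg(1+C\rho_0)\le(1+g)^\theta\qquad\text{for }g\in[0,1].
\end{equation}

From now on we fix a realization of $x,x',w,w'$ with the following properties, which hold with probability tending to one. Lemma~\ref{l:basic}(4) holds, and Lemma~\ref{l:exp} holds with the factor $\rho_0^{-1/2}$ in place of $\prec$. We have $\norm{e_i}_\infty,\norm{f_j}_\infty\le\rho_0^{-1/10}$. The vectors $z^0\in\X$ and $v^0\in\W$ have norms $1+o(1)$, and their normalized coordinates satisfy $|\zeta_1|=\sigma+o(\rho_0)$ and $|\xi_1|=\rho+o(\rho_0)$. Finally,
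\begin{equation}\label{overlap}
1/\log d\le\sqrt d\,|\zeta_1|\le\log d\qquad\text{if }\sigma=0 .
\end{equation}
The last property is likely because $d|\zeta_1|^2$ converges in law to an exponential variable.

A \emph{$\Delta$-perturbed descent} is a sequence with $(\tilde z^0,\tilde v^0)=(z^0,v^0)$ and
\begin{equation}\label{pert}
\tilde z^{t+1}=(1-\mu_t)\tilde z^t+\mu_t\frac{Y_z(z^t,v^t)}{\norm{v^t}^2},\qquad
\tilde v^{t+1}=(1-\nu_t)\tilde v^t+\nu_t\frac{Y_v(z^t,v^t)}{\norm{z^t}^2}.
\end{equation}
Here the steps are arbitrary subject to $\mu_t,\nu_t\ge\mu_*>0$ and $\mu_t+\nu_t\le1$. The points $z^t,v^t$ are arbitrary subject to
\begin{equation}\label{close}
\norm{z^t-\tilde z^t}\le\Delta\norm{\tilde z^t},\qquad\norm{v^t-\tilde v^t}\le\Delta\norm{\tilde v^t}.
\end{equation}
We always assume $\Delta\le\rho_0^{40}$. The arguments below are inductions in $t$, so they apply for as long as \eqref{close} holds.

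We drop the index $t$ where possible and mark the next iterate by $+$. Write
\[
\tilde z=R(\hat z+u),\qquad\tilde v=R'(\hat v+h),\qquad R,R'>0,\quad u\perp\X,\quad h\perp\W .
\]
Set $\eps=\norm u+\norm h$, $N=\norm{\tilde z}\norm{\tilde v}$, $E=\rho_0^{-1/2}\mathcal E$ and $E'=E+\rho_0^{-1/2}d^{-1/2}$.

\begin{lemma}[One step]\label{l:step}
Assume $\eps\le\rho_0^{10}$ and $N\in[3/4,2]$. Then $N^+\in[3/4,2]$ and $\norm{\tilde z^+}\ge(1-5\mu/8)\norm{\tilde z}$, and likewise for $\tilde v$. Up to positive factors, $\tilde z^+=\zeta_1'e_1+\zeta_2'e_2+u'$ and $\tilde v^+=\xi_1'f_1+\xi_2'f_2+h'$, where $u'\perp\X$, $h'\perp\W$ and
\begin{align*}
\zeta_1'&=(1+g_z)\zeta_1+O(\mu E),&\xi_1'&=(1+g_v)\xi_1+O(\nu E),\\
\zeta_2'&=\zeta_2+O(\mu E),&\xi_2'&=\xi_2+O(\nu E),\\
\norm{u'}&\le\big[1+qg_z(1+C|\zeta_1\zeta_2|)\big]\norm u+C\mu E',&\norm{h'}&\le\norm h+C\nu E' .
\end{align*}
Here $g_z,g_v\in[0,1]$, $g_z\asymp\mu|\xi_1|^2$ and $g_v\asymp\nu|\zeta_1|^2$. Also, $\norm{h'}_\infty\le\norm h_\infty+C\nu\sqrt d\,E$.
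\end{lemma}

\begin{proof}
By homogeneity,
\[
\tilde z^+/R=(1-\mu)(\hat z+u)+\mu'\,Y_z(z/R,v/R'),\qquad\mu'=\frac{\mu R'}{R\norm v^2}=(1+o(1))\frac\mu N .
\]
Insert Lemma~\ref{l:exp}(1) and divide by $1-\mu+\mu'\kappa_0\asymp1$. This gives the formulas with $g_z=\mu'\kappa_z/(1-\mu+\mu'\kappa_0)\le\kappa_z/\kappa_0\le1$. The window is treated in the same way.

For the norms, we use $\norm{Y_z(z,v)}\le\norm v$ and $\ip{Y_z(z/R,v/R'),\hat z}=\Phi(S)+o(1)$, where $\Phi\ge\pi/4$. They give
\begin{equation}\label{norms}
1-\mu+\mu F_-/N\le\norm{\tilde z^+}/\norm{\tilde z}\le1-\mu+\mu F_+/N
\end{equation}
with $F_-=3/4$ and $F_+=1+2\Delta$, and likewise for $\tilde v$. Hence $N^+$ lies between the values at $F_-$ and $F_+$ of
\[
\mathcal N(F)=(1-\mu-\nu)N+(\mu+\nu)F+\mu\nu(N-F)^2/N .
\]
For $F\in[3/4,11/10]$ we have $|N-F|\le N$. Since $\mu\nu\le(\mu+\nu)/4$, this implies
\begin{equation}\label{ncontr}
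|\mathcal N(F)-F|\le\big(1-\tfrac34(\mu+\nu)\big)|N-F| .
\end{equation}
Therefore $\mathcal N(F_+)\le2$, and clearly $\mathcal N(F_-)\ge3/4$.
\end{proof}

\subsubsection{From a random object to weak correlation}

\begin{lemma}\label{l:escape}
Let $\sigma=0$, $\rho\ge\rho_0$ and $\Delta\le d^{-4/5}$. Assume either that $\nu_t\le\rho_0^{-1/4}\mu_t$ for all $t$, or that $m=n$ and $\nu_t\le\mu_t\norm{v^t}_\infty^2/\norm{v^t}^2$ for all $t$. Then the first time $T_1$ with $|\zeta_1|\ge\rho_0$ satisfies $T_1\lesssim\mu_*^{-1}\rho^{-2}\log d$. For $t\le T_1$ we have $|\xi_1|\ge\rho/2$ and $\eps\le\rho_0^{36}$.
\end{lemma}

\begin{proof}
We start with the first assumption on the steps. Let $\Pi_t=\prod_{j<t}(1+g_{z,j})$. We prove by induction that, for $t\le T_1$,
\begin{equation}\label{ind}
\Big|\frac{\zeta_1}{\zeta_2}\Big|\ge\frac{\Pi_t}{2\sqrt d\log d},\qquad|\xi_1|\ge\frac\rho2,\qquad\eps\le\rho_0^{-4}d^{-1/2}\Pi_t^\theta .
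\end{equation}
For $t=0$ this follows from \eqref{overlap} and $\eps=0$. Suppose that it holds up to some $t<T_1$. The first inequality and $|\zeta_1|<\rho_0$ give $\Pi_{t+1}\le2\Pi_t\le\sqrt d$. So the bound on $\eps$ in \eqref{ind} is at most $\rho_0^{-4}d^{-(1-\theta)/2}\le\rho_0^{36}$ up to time $t+1$, and Lemma~\ref{l:step} applies up to time $t$. Since $d^{-1/20}\le\rho_0^{10}$, for $j\le t$ we get
\[
E_j\le\rho_0^5d^{-1/2}\Pi_j^\theta\le\rho_0^5,\qquad E_j'\le2\rho_0^{-1/2}d^{-1/2}\Pi_j^\theta .
\]
Moreover $g_z\gtrsim\mu\rho^2$, so
\begin{equation}\label{time}
\sum_{j\le t}\mu_j\lesssim\rho^{-2}\log\Pi_{t+1}\lesssim\rho^{-2}\log d,\qquad\sum_{j\le t}(\mu_j+\nu_j)\le\rho_0^{-7/3}.
\end{equation}

Consequently, the relative errors in the updates of $\zeta_1$, $\zeta_2$ and $\xi_1$ add up to $O(\rho_0^{5-7/3}(\log d+\rho_0^{-1}))=o(1)$. This proves the first inequality at time $t+1$. The ratio $|\xi_2/\xi_1|$ grows by at most $C\nu_jE_j/\rho^2$ in step $j$, hence by $O(\rho_0^{2/3})$ in total. Since $1/|\xi_1|=(1+|\xi_2/\xi_1|^2)^{1/2}$, the second inequality follows.

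For the third, we iterate the recursions for $\norm u/|\zeta_2|$ and $\norm h/|\xi_1|$, which do not depend on the normalization. Using \eqref{theta}, we obtain at time $t+1$
\[
\eps\lesssim\sum_{j\le t}\mu_jE_j'\Big(\frac{\Pi_{t+1}}{\Pi_{j+1}}\Big)^\theta+\rho_0^{-1}\sum_{j\le t}\nu_jE_j'\lesssim\rho_0^{-23/6}d^{-1/2}\Pi_{t+1}^\theta .
\]
This closes the induction, and \eqref{time} bounds $T_1$.

Under the second assumption, we add $\nu_t\le\rho_0^{-1/4}\mu_t$ to the induction. Now $\theta=0$, so $\sqrt d\,E_j\le\rho_0^5$. The last claim of Lemma~\ref{l:step} gives $\norm h_\infty\lesssim\rho_0^{5-1-7/3}\le1$ at time $t+1$, and $h=0$ at time $0$. At these times,
\[
\norm v_\infty/\norm v\lesssim\norm{\hat v}_\infty+\norm h_\infty+\sqrt d\,\Delta\lesssim\rho_0^{-1/10},
\]
which yields the additional inequality.
\end{proof}

\subsubsection{From weak correlation to a small error}

In the next phase, the ratio of the two steps plays no role.

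\begin{lemma}\label{l:middle}
Let $\rho\ge\rho_0$. Suppose that at some time $|\zeta_1|\ge\rho_0/2$, $|\xi_1|\ge\rho/2$, $\eps\le\rho_0^{36}$ and $N\in[3/4,2]$. Then $\eps\lesssim\eps_0$ at all later times, and $\dist(\tilde z,\tilde v)\lesssim\eps_0$ once $C\mu_*^{-1}\rho^{-2}\log d$ further steps have been made.
\end{lemma}

\begin{proof}
Put $\tau_z=|\zeta_2/\zeta_1|$, $U_z=\norm u/|\zeta_1|$, $\tau_v=|\xi_2/\xi_1|$ and $U_v=\norm h/|\xi_1|$. Assume inductively that the lower bounds on $|\zeta_1|,|\xi_1|$ hold and that $\eps\le\eps_0\log d$. Then $E'\le\rho_0^{26}$, so $\mu E'/|\zeta_1|\lesssim\rho_0^{23}g_z$ and $\nu E'/|\xi_1|\lesssim\rho_0^{23}g_v$. For either variable, Lemma~\ref{l:step} gives
\[
\tau^+\le(1-g/3)\tau+o(g\eps_0),\qquad
U^+\le\Big(1-\frac{1-q}3g+Cg\frac\tau{1+\tau^2}\Big)U+o(g\eps_0).
\]
Thus $\tau^+\le(1-g/4)\tau$ if $\tau\ge\eps_0$, and $\tau^+\le\eps_0$ otherwise. In particular, the lower bounds on $|\zeta_1|$ and $|\xi_1|$ persist.

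In a step with $\tau<\eps_0$, the quantity $\max\{U,\eps_0\}$ does not grow. In any other step it grows by a factor of at most
\[
1+Cg\tau/(1+\tau^2)\le\exp\big(4C(\arctan\tau-\arctan\tau^+)\big).
\]
The product of these factors is bounded. So $U_z,U_v\lesssim\eps_0$, which closes the induction.

Since $g_z\gtrsim\mu_*\rho^2$, we have $\tau_z\le\eps_0$ after $C\mu_*^{-1}\rho^{-2}\log d$ steps. From then on $g_v\gtrsim\mu_*$, and $\tau_v\le\eps_0$ after $C\mu_*^{-1}\log d$ more steps. At that point we may take $F_-=1-C\eps_0$ in \eqref{norms}, because
\[
\ip{Y_z,z}=\ip{Y_v,v}=\av|a||B(z,v)|\ge|\ip{z,e_1}\ip{v,f_1}| .
\]
By \eqref{ncontr} with $F=1$, we get $|N^+-1|\le(1-\frac34(\mu+\nu))|N-1|+C(\mu+\nu)\eps_0$. After another $C\mu_*^{-1}\log d$ steps, $|N-1|\lesssim\eps_0$, and the claim follows.
\end{proof}

\subsection{Sampling noise and linear convergence}\label{sec:end}

We need bounds on a single ePIE step. Suppose $\norm z,\norm v\asymp1$, and put $M'=\norm{z-e_1}+\norm{v-f_1}$. The residual $\varrho_r=\norm{\psi'_r-\psi_r}$ is at most $\norm{\psi_r(z,v)-\psi_r(e_1,f_1)}$. Hence $\av_r\varrho_r^2\lesssim M'^2$. Splitting the difference of the two products in either of the two possible ways gives $\varrho_r\lesssim\rho_0^{-1/10}M'\min\{\norm z_\infty,\norm v_\infty\}$. By \eqref{epie} and \eqref{eff},
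\[
\norm{z^+-z}^2\le\alpha\mu\varrho_r^2/\norm v^2\le\alpha^2\varrho_r^2/\norm v_\infty^2 .
\]
Since $\alpha\le d^{-\eta}\le\rho_0^{100}$, we conclude that
\begin{equation}\label{noise}
\E\norm{z^+-z}^2\lesssim\alpha\mu M'^2,\qquad\norm{z^+-z}\le\sqrt\alpha\,M' .
\end{equation}
The same holds for $v$ with $\beta,\nu$. Here and below, expectations are taken over the next position $r$. We combine \eqref{noise} with an elementary moment bound.

\begin{lemma}\label{l:drift}
Let $p\ge1$ be an integer, $c,\mu\in(0,1]$ and $b\ge0$. Let $Q$ be a vector and $Q^+$ a random vector in a Hilbert space such that
\[
\norm{\E Q^+}\le(1-c\mu)\norm Q+\mu b,\qquad\E\norm{Q^+-\E Q^+}^2\le\mu b^2,\qquad\norm{Q^+-\E Q^+}\le b .
\]
Then $\E\norm{Q^+}^{2p}\le(1-c\mu/2)\norm Q^{2p}+C_{p,c}\,\mu b^{2p}$.
\end{lemma}

\begin{proof}
By convexity, $\norm{\E Q^+}^{2p}\le(1-c\mu)\norm Q^{2p}+c\mu(b/c)^{2p}$. Taylor's formula at $\E Q^+$ gives $\E\norm{Q^+}^{2p}\le\norm{\E Q^+}^{2p}+C_p(\norm Q+b)^{2p-2}\mu b^2$. Young's inequality completes the proof.
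\end{proof}

In the next lemma, $\mu_*=\min\{\mu,\nu\}$ for gradient descent.

\begin{lemma}[Local convergence]\label{l:local}
Consider gradient descent or ePIE with steps as in Theorem~\ref{thm:gd} or \ref{thm:epie}, and suppose $\dist(z^T,v^T)\lesssim\eps_0$. With conditional probability at least $1-\rho_0$, we have $\dist(z^t,v^t)\le e^{-c\mu_*(t-T)}$ for all $t\ge T$, and the iterates converge to a pair $(\gamma e_1,\gamma'f_1)$ with $|\gamma\gamma'|=1$.
\end{lemma}

\begin{proof}
In this proof, write $z=\gamma(e_1+u)$ and $v=\gamma'(f_1+h)$ with $u\perp e_1$ and $h\perp f_1$. Put $N=|\gamma\gamma'|$ and $M=\norm u+\norm h+|N-1|$. When either quantity is small, $M\asymp\dist(z,v)$.

Consider a step with $M\le\rho_0^{10}$, and let $\dot z=(z^+-z)/\gamma$ and $\dot v=(v^+-v)/\gamma'$. By invariance we may compute with $\gamma=N$ and $\gamma'=1$, so that $M'\lesssim M$. Lemma~\ref{l:exp}(2) gives
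\[
\E\dot z=\mu\big[(1-N)e_1-(\mathrm{Id}-L)u+o(\rho_0M)\big],\qquad
\E\dot v=\nu\big[(1-N)f_1-h/2+o(\rho_0M)\big].
\]
The new coordinates are
\begin{align*}
u^+&=u+\dot z-\ip{\dot z,e_1}(e_1+u)+O(\norm{\dot z}^2),\\
h^+&=h+\dot v-\ip{\dot v,f_1}(f_1+h)+O(\norm{\dot v}^2),\\
N^+&=N\big(1+\RE\ip{\dot z,e_1}+\RE\ip{\dot v,f_1}\big)+O(\norm{\dot z}^2+\norm{\dot v}^2).
\end{align*}
For both algorithms, $\E\norm{\dot z}^2\lesssim\mu M^2$ and $\E\norm{\dot v}^2\lesssim\nu M^2$. Hence $u$, $h$ and $N-1$ satisfy the hypotheses of Lemma~\ref{l:drift} with $c=(1-q)/2$, $b=\rho_0M$, and the steps $\mu$, $\nu$ and $\mu+\nu$, respectively. The two conditions on the fluctuations are trivial for gradient descent and follow from \eqref{noise} for ePIE.

Since $\mu_*\ge d^{-K-1}$, we can fix $p$ with $\rho_0^{2p}=o(\mu_*)$. For $V=\norm u^{2p}+\norm h^{2p}+|N-1|^{2p}\asymp M^{2p}$ we then get
\[
\E V^+\le(1-c\mu_*/2+C\rho_0^{2p})V\le e^{-c\mu_*/4}V .
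\]
So $e^{c\mu_*(t-T)/4}V_t$, stopped when $M$ first exceeds $\rho_0^{10}$, is a nonnegative supermartingale. By the maximal inequality, it stays below $V_T/\rho_0$ with probability at least $1-\rho_0$. On this event, $M_t\lesssim\rho_0^{19}e^{-c\mu_*(t-T)/(8p)}$ and the process is never stopped. Finally, $\norm{\dot z}+\norm{\dot v}\lesssim M_t$ is summable, so both iterates converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Gradient descent is a $0$-perturbed descent with $\nu/\mu$ constant. Part 1 therefore follows from Lemmas~\ref{l:escape}, \ref{l:middle} and \ref{l:local}.

For part 2, let $\rho_1=\max\{\rho,\rho_0\}$ and $Q=|\zeta_1|+\eps$. As long as $|\xi_1|\le3\rho_1$ and $Q\le d^{-1/3}$, we have $E'\le\rho_0^2Q+2\rho_0^{-1/2}d^{-1/2}$. Lemma~\ref{l:step} then gives
\[
Q^+\le(1+C\rho_1^2)Q+C\rho_0^{-1/2}d^{-1/2},\qquad|\xi_1^+|\le|\xi_1|+Cd^{-1/3}.
\]
With \eqref{overlap}, this yields $Q_t\lesssim\rho_0^{-3}d^{-1/2}\exp(C\rho_1^2t)$. As $c_0\le1/200$, both conditions persist for $t\le c\rho_1^{-2}\log d$ if $c$ is small. During this time $z^t$, like $z^0$, makes an angle $O(d^{-1/3})$ with $e_2$. Since $e_2\perp e_1$, both claims follow.
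\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epie}]
We compare ePIE with an auxiliary sequence, in the spirit of perturbed iterate analysis \cite{Man}. Let $(z^t,v^t)$ be the ePIE iterates, let $\mu_t,\nu_t$ be given by \eqref{eff}, and define $(\tilde z^t,\tilde v^t)$ by \eqref{pert}. Put $\alpha_0=d^{-2}$ in cases (a) and (b), and $\alpha_0=d^{-\eta}$ in case (c). Let $\Delta=\alpha_0^{2/5}\le\rho_0^{40}$.

Until \eqref{close} first fails, $(\tilde z^t,\tilde v^t)$ is a $\Delta$-perturbed descent. In case (a) we have $\nu_t\le\beta\le\alpha/d\le\mu_t$. In case (b) we have $\nu_t\le\alpha=\mu_t\norm{v^t}_\infty^2/\norm{v^t}^2$. So in these cases Lemma~\ref{l:escape} applies, followed by Lemma~\ref{l:middle}. In case (c), Lemma~\ref{l:middle} applies from time zero. In all cases, the hypotheses of Lemma~\ref{l:step} hold until \eqref{close} fails.

It remains to show that \eqref{close} is unlikely to fail up to time $T$. By \eqref{eff} and \eqref{pert},
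\[
z^+-\tilde z^+=(1-\mu)(z-\tilde z)+(z^+-\E z^+),
\]
and $\tilde z^+$ does not depend on the new position. Let $Q=(z-\tilde z)/\norm{\tilde z}$. The bound $\norm{\tilde z^+}\ge(1-5\mu/8)\norm{\tilde z}$ gives $\norm{\E Q^+}\le(1-3\mu/8)\norm Q$. Since $N\asymp1$, we may rescale so that $\norm z,\norm v\asymp1$, and then \eqref{noise} holds with $M'\lesssim1$. Lemma~\ref{l:drift} with $b=C\sqrt{\alpha_0}$ yields
\[
\E\norm{Q^+}^{2p}\le\norm Q^{2p}+C_p\alpha_0^p .
\]
The same holds for the window, and both quantities start at zero. By optional stopping and Markov's inequality, \eqref{close} fails at some $t\le T$ with probability at most
\[
C_pT\alpha_0^p\Delta^{-2p}=C_pT\alpha_0^{p/5}.
\]
As $T\le d^{K+2}$, this tends to zero for a large fixed $p$. On the complementary event, Lemma~\ref{l:middle} and \eqref{close} give $\dist(z^T,v^T)\lesssim\eps_0$. Lemma~\ref{l:local} completes the proof.
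\end{proof}

\section{Conclusions}\label{sec:concl}

For a Gaussian object and window, a complete scan and noiseless data, a weakly correlated guess of the window is enough for gradient descent and for ePIE with small constant steps to recover both unknowns. For gradient descent, the delay caused by a poor guess is of the exact order $\rho^{-2}\log d$ when $\rho\ge d^{-c_0}$.

Several questions remain. With steps of order one, ePIE moves outside the region in which Lemma~\ref{l:exp} is accurate enough, so that case needs a different argument. Our proof also uses the complete scan, through \eqref{iso}, and a window of proportional size, through Lemma~\ref{l:basic}(4). Sparse scans, small windows, noisy data and structured objects are therefore not covered. Finally, we do not know the smallest correlation $\rho$ from which recovery is possible.

\end{document}
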